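# Routing Games with Strongly Monotone Costs: Sharp Worst-Case Rates from Nash to Wardrop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the Nash equilibria of atomic splittable routing games approach the Wardrop equilibrium of a nonatomic game with heterogeneous players. Jacquot and Wan bounded the error by $O(\sqrt{\mu+\delta+d})$, where $\mu$ is the largest weight of a player and $\delta$, $d$ are the errors on feasibility sets and utility gradients. We consider smooth, strongly monotone costs and concave utilities. Suppose that the feasibility sets of both games are polytopes with normals in a fixed finite set, and that the utilities are separable along these normals. We then bound the error on the loads by $O(\mu+\delta+d)$, uniformly in the population and without strong concavity. For every prescribed set of directions along which players shift their load, we also find the order of the worst-case error when $\delta=d=0$. Without strong concavity, it is linear in $\mu$ if this set is finite, and it is not $o(\sqrt\mu)$ otherwise. Finally, in polyhedral games with no utilities, separable $C^{1,1}$ costs and equal weights, the individual profiles converge in $L^1$ with error $O(\mu+\delta)$ to a Wardrop equilibrium that we identify.

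## 1 Introduction

**Motivation.** A nonatomic routing game describes a large population of small users who share roads, communication channels or periods of electricity consumption. When each user has her own constraints and preferences, a Wardrop equilibrium (WE) solves an infinite-dimensional problem. Jacquot and Wan [1] approximate it by merging similar users into finitely many atomic players and computing a Nash equilibrium (NE).

This creates three errors: the weight $\mu$ of the largest player, the Hausdorff error $\delta$ on the feasibility sets, and the error $d$ on the utility gradients. The two main theorems of [1] bound the distance between the equilibria by $O(\sqrt{\mu+\delta+d})$. One concerns the aggregated loads, for strongly monotone costs and no utilities. The other concerns the individual profiles in $L^2$, for uniformly strongly concave utilities. We ask when the square root is necessary, and what becomes of the individual profiles without strong concavity.

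**Main results.** Costs are continuously differentiable, utilities are concave and differentiable, and feasibility sets are convex and uniformly bounded. We call the setting *polyhedral* if the sets of both games are polytopes with normals in one finite set, and each nonatomic utility is a sum of concave functions of the corresponding linear forms. This covers the bound and ramping constraints of [1], as well as flows on arbitrary networks.

1. In the polyhedral setting with strongly monotone costs, the error on the loads is $O(\mu+\delta+d)$ (Theorem 6). The constant is explicit and does not depend on the number of players or on their utilities. For separable costs that are only nondecreasing, the same rate holds for the prices.
2. For arbitrary convex sets and strongly monotone costs, we bound the error on the loads through the set $E$ of directions along which players shift their load (Theorem 5). When $\delta=d=0$, this bound has the optimal order for every $E$ and every concavity modulus (Theorem 8). In particular, the square root cannot be removed uniformly in the generality of [1]. For each fixed game, it does improve to $o(\sqrt{\mu+d})+O(\sqrt\delta)$ (Theorem 13).
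3. For monotone costs and strongly concave utilities, the error on the individual profiles in $L^\infty$ is $O(\mu+d+\sqrt\delta)$, and it is $O(\mu+d+\delta)$ in the polyhedral setting (Theorem 10).
4. In the polyhedral setting without utilities, a WE is usually not unique. For separable, strongly monotone $C^{1,1}$ costs and equal weights, the Nash profiles nevertheless converge to one explicit WE, with $L^1$ error $O(\mu+\delta)$ (Theorem 11).

**Related work.** Convergence of NE to WE goes back to Haurie and Marcotte [6], and Wan [7] extended it to players of unequal sizes. Jacquot and Wan [2, 3] carried the results of [1] over to nonsmooth aggregative games with coupling constraints, still with square-root bounds.

For $N$ players, Paccagnan et al. [5, Thm. 1] and Jacquot et al. [4, Thm. 1] bound the distance between Nash and Wardrop loads by $O(N^{-1/2})$ for strongly monotone costs. They obtain $O(1/(\alpha N))$ when the game is $\alpha$-strongly monotone in the whole profile. Linear dependence on $\mu$ was thus known for strongly concave utilities, with a constant that diverges as $\alpha\to0$. The dependence on $\delta$ and $d$ in [4, Thm. 2] is a square root. Our Lemmas 1 and 2 rearrange the variational argument of these papers.

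Yen [9] proved Lipschitz dependence on the right-hand side for projections and variational inequalities on a finite-dimensional polyhedron. Harks [8] bounds the change of an atomic equilibrium linearly in a perturbation of polymatroid ranks, for affine costs. Neither result compares Nash and Wardrop behavior.

Several of our tools are borrowed. Conformal decompositions are due to Rockafellar [10]. Lemma 4(ii) adapts the proximity argument of Cook et al. [11] and of Hochbaum and Shanthikumar [12]. Condition numbers built from circuits are surveyed in [13], and proximity bounds independent of the number of blocks are known in integer programming [14]. Classifying agents by the directions in which their demand changes is the idea of Baldwin and Klemperer [15]. Selection of a least-norm solution by a vanishing regularization is classical [16], and Lemma 12 is a variant of Olech's lemma [17].

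**Structure.** Section 2 defines the games and rewrites an NE as a response to small tolls. Section 3 contains the upper and lower bounds. Section 4 computes the constants for parallel links with individual bounds.

**Notation.** The Euclidean norm on $\mathbb R^T$, $T\ge2$, is $\|\cdot\|$, and $\mathbf 1_t$ is the $t$-th coordinate vector. The norms of $L^1$ and $L^2$ on $\Theta=[0,1]$ are $\|\cdot\|_1$ and $\|\cdot\|_2$. A capital letter denotes the aggregate of a profile, as in $X=\int x_\theta\,d\theta$. Minimizers and projections depend measurably on $\theta$ by the measurable maximum theorem.

## 2 The Two Games and Their Equilibria

### 2.1 The Nonatomic Game

Fix $M>0$ and let $\mathcal B=\{x\in\mathbb R_+^T:\|x\|\le M\}$.

**Definition 1 (Nonatomic game).** A game $G$ consists of a cost map $c:\mathcal B\to\mathbb R^T$ and, for each $\theta\in\Theta$, a set $\mathcal X_\theta\subset\mathcal B$ and a utility $u_\theta$. The best responses of player $\theta$ to prices $p$ are
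$$D_\theta(p)=\operatorname*{argmin}_{x\in\mathcal X_\theta}\ \langle p,x\rangle-u_\theta(x).$$
A WE is a measurable profile $x^*$ with $x^*_\theta\in D_\theta(c(X^*))$ for almost all $\theta$. The set of WE is $\mathcal W$.

The costs are *separable* if $c(X)=(c_t(X_t))_t$, as in [1]. The next assumption is in force throughout.

**Assumption 1 (Regularity).** The sets $\mathcal X_\theta$ are nonempty, convex and compact, with measurable graph. On a neighborhood of $\mathcal B$, the map $c$ is $C^1$, and $u_\theta$ is concave, differentiable and measurable in $\theta$. On $\mathcal B$ we have $\|c\|\le B_c$ and $\|\nabla u_\theta\|\le\Gamma$, and the Jacobian satisfies $\|Jc\|\le C$.

Every such game has a WE, by Rath's theorem [18] (see [3, Thm. 2.2]).

**Assumption 2 (Monotone costs).** For some $c_0\ge0$, $\langle c(X)-c(X'),X-X'\rangle\ge c_0\|X-X'\|^2$ on $\mathcal B$.

Let $\alpha\ge0$ be a common modulus of strong concavity of the $u_\theta$ on $\mathcal B$. We allow $\alpha=0$, with $1/0=+\infty$. Adding two first-order conditions gives
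$$\langle p'-p,x'-x\rangle\le-\alpha\|x'-x\|^2\qquad\text{for }x\in D_\theta(p),\ x'\in D_\theta(p').\tag{1}$$
Integrating (1) shows that all WE have the same aggregate when $c_0>0$.

### 2.2 Atomic Approximations: Market Power as a Toll

**Definition 2 (Atomic approximation).** Take a finite partition $(\Theta_i)_i$ of $\Theta$ into sets of measure $\mu_i>0$. For each $i$, take a nonempty convex compact set $\mathcal Y_i\subset\mathcal B$ and a differentiable utility $v_i$. Player $i$ chooses $x_i\in\mu_i\mathcal Y_i$ to minimize
$$\Big\langle x_i,c\Big(\sum_jx_j\Big)\Big\rangle-\mu_iv_i(x_i/\mu_i).$$
The errors of the approximation are
$$\mu=\max_i\mu_i,\qquad\delta=\sup_{i,\ \theta\in\Theta_i}d_H(\mathcal X_\theta,\mathcal Y_i),\qquad d=\sup_{i,\ \theta\in\Theta_i,\ x\in\mathcal B}\|\nabla v_i(x)-\nabla u_\theta(x)\|.$$

This is the notion of [1], with $M$ large enough to bound the scaled atomic sets too. Below, $x^*$ is any WE and $(\hat x_i)_i$ is any NE. We write $\hat x_\theta=\hat x_i/\mu_i$ for $\theta\in\Theta_i$, and
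$$\hat p=c(\hat X),\qquad p^*=c(X^*),\qquad\varepsilon=CM\mu+d,\qquad B=B_c+\Gamma+\varepsilon.$$

**Lemma 1.** *There are measurable tolls $e_\theta$ with $\|e_\theta\|\le\varepsilon$ such that, for $\theta\in\Theta_i$, the point $\hat x_\theta$ minimizes $\langle\hat p+e_\theta,\cdot\rangle-u_\theta$ on $\mathcal Y_i$.*

*Proof.* Set $e_\theta=\mu_iJc(\hat X)^\top\hat x_\theta+\nabla u_\theta(\hat x_\theta)-\nabla v_i(\hat x_\theta)$. The first-order condition of player $i$ is then the optimality condition of the stated convex problem. ∎

Fix a WE $y$ of the *tolled game*, which has sets $\mathcal X_\theta$ and utilities $u_\theta-\langle e_\theta,\cdot\rangle$. Thus $y_\theta\in D_\theta(c(Y)+e_\theta)$. Define also
$$\rho=\sup_\theta\ \operatorname{dist}\big(\hat x_\theta,D_\theta(\hat p+e_\theta)\big).$$

**Lemma 2.** *We have $\alpha\rho^2\le2B\delta$, and*
$$\langle c(Y)-p^*,Y-X^*\rangle+\alpha\|y-x^*\|_2^2\le\varepsilon\|y-x^*\|_1,\tag{2}$$
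$$\langle\hat p-c(Y),\hat X-Y\rangle\le\min\{2B\delta,\ \rho\|\hat p-c(Y)\|\}.\tag{3}$$

*Proof.* Integrating (1) for $x^*_\theta$ and $y_\theta$ gives (2).

Apply (1) to $y_\theta$ and the point of $D_\theta(\hat p+e_\theta)$ nearest to $\hat x_\theta$. This gives $\langle\hat p-c(Y),\hat x_\theta-y_\theta\rangle\le\rho\|\hat p-c(Y)\|$, whose integral is the second bound in (3).

Now let $Z\in\mathcal B$, $\theta\in\Theta_i$ and $x\in D_\theta(c(Z)+e_\theta)$. Test the optimality of $\hat x_\theta$ at the projection of $x$ on $\mathcal Y_i$, and that of $x$ at the projection of $\hat x_\theta$ on $\mathcal X_\theta$. Each projection moves its point by at most $\delta$, and both gradients have norm at most $B$. Adding the two inequalities,
$$\langle\hat p-c(Z),\hat x_\theta-x\rangle+\alpha\|\hat x_\theta-x\|^2\le2B\delta.$$
Taking $Z=\hat X$ bounds $\rho$. Taking $Z=Y$ and $x=y_\theta$, and integrating, completes (3). ∎

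The square root in $\mu+d$ appears when one bounds $\|y-x^*\|_1$ by $2M$ in (2). This estimate allows large individual moves that almost cancel in the aggregate. The next section measures such cancellations.

## 3 Rates of Approximation

### 3.1 Exchange Directions

Let $E=-E$ be a nonempty set of unit vectors, and let $\ell\ge1$.

**Definition 3 (Type of a game).** The game $G$ is of type $(E,\ell)$ if, for all $\theta,p,p'$ and all $x\in D_\theta(p)$, $x'\in D_\theta(p')$, there is a finite decomposition
$$x'-x=\sum_j\lambda_jg_j,\qquad g_j\in E,\quad\lambda_j>0,\quad\langle p'-p,g_j\rangle\le0,\quad\sum_j\lambda_j\le\ell\|x'-x\|.$$

By (1), every game is of type $(\mathbb S^{T-1},1)$, where $\mathbb S^{T-1}$ is the unit sphere.

For a finite nonempty $S\subset E$, let $\sigma(S)=\operatorname{dist}(0,\operatorname{conv}S)$, so that
$$\Big\|\sum_{g\in S}\lambda_gg\Big\|\ge\sigma(S)\sum_{g\in S}\lambda_g\qquad\text{for }\lambda\ge0.\tag{4}$$
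Let $\Sigma(E)\subset(0,1]$ be the set of nonzero values of $\sigma(S)$. For $r,s>0$, define
$$\Omega_E(r,s)=\sup_{\sigma\in\Sigma(E)}\min\{r/\sigma,\ s\sigma\}\ \le\ \sqrt{rs}.$$
When $E$ is finite, put $\sigma_E=\min\Sigma(E)>0$.

**Lemma 3.** *Let $\pi\in\mathbb R^T$, and let $z=\sum_g\lambda_gg$ be a finite nonnegative combination of elements of $E$.*

*(i) If $E$ is finite and $\langle\pi,g\rangle\le\varepsilon$ whenever $\lambda_g>0$, then $\langle\pi,z\rangle\le\varepsilon\|z\|/\sigma_E$.*

*(ii) If $\sum_g\lambda_g\le s$ and $\omega=\Omega_E(r,s)$, there is $z'=\sum_g\lambda'_gg$ with $0\le\lambda'\le\lambda$ such that*
$$\|z-z'\|\le\omega\qquad\text{and}\qquad r\sum_g\lambda'_g\le\omega\|z'\|.$$

*Proof.* (i) By Carathéodory's theorem for cones, we may shrink the support $S$ of $\lambda$ until it is linearly independent. If $z\neq0$, then $\sigma(S)\ge\sigma_E$, and (4) applies.

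(ii) Let $S$ be the support of the current coefficients. While $S\ne\emptyset$ and $s\,\sigma(S)\le\omega$, choose a probability vector $\nu$ on $S$ with $\|\sum_g\nu_gg\|=\sigma(S)$. Subtract $h\nu$ from the coefficients, where $h$ is the largest number that keeps them nonnegative.

Each step shrinks the support and moves the vector by at most $h\omega/s$. The numbers $h$ add up to at most $s$, so the final vector $z'$ is within $\omega$ of $z$. If the final support is empty, the last inequality is trivial. Otherwise $s\,\sigma(S)>\omega$, so the definition of $\omega$ forces $r/\sigma(S)\le\omega$, and we conclude by (4). ∎

We now describe games with finitely many directions. Let $\mathcal A=-\mathcal A$ be a finite set of unit vectors that contains every $\mathbf 1_t$.

- An *$\mathcal A$-polytope* is a nonempty set $\{x:\langle a,x\rangle\le b_a\ \forall a\in\mathcal A\}$. Its faces are again $\mathcal A$-polytopes.
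- A convex function is *$\mathcal A$-separable* if it equals $\sum_a\phi_a(\langle a,x\rangle)$, with each $\phi_a$ convex and differentiable near the interval $\langle a,\mathcal B\rangle$.
- A *circuit* is a unit vector orthogonal to $T-1$ linearly independent elements of $\mathcal A$.

The set $E_{\mathcal A}$ of circuits is finite and contains every $\pm\mathbf 1_t$. We put
$$\sigma_{\mathcal A}=\sigma_{E_{\mathcal A}},\qquad\tau=\min\{|\langle a,g\rangle|:a\in\mathcal A,\ g\in E_{\mathcal A},\ \langle a,g\rangle\ne0\},\qquad\chi=T/\tau.$$

**Assumption 3 (Polyhedral setting).** All the $\mathcal X_\theta$ and $\mathcal Y_i$ are $\mathcal A$-polytopes, and every $-u_\theta$ is $\mathcal A$-separable.

The right-hand sides $b_a$ and the functions $\phi_a$ may depend on the player.

Any vector $z$ belongs to the pointed polyhedral cone of those $h$ with $\langle a,h\rangle\ge0$ for every $a\in\mathcal A$ such that $\langle a,z\rangle\ge0$. The extreme rays of this cone are spanned by circuits. Hence $z$ has a *conformal decomposition* $z=\sum_j\lambda_jg_j$ into at most $T$ circuits, where $\lambda_j>0$ and each $\langle a,g_j\rangle$ is zero or has the strict sign of $\langle a,z\rangle$. Taking $a=\mathbf 1_t$ shows that $\langle g_j,g_k\rangle\ge0$, so $\sum_j\lambda_j\le\sqrt T\|z\|$.

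If $z=x'-x$ and $0\le s\le\lambda_j$, then for every $a\in\mathcal A$,
$$\langle a,x+sg_j\rangle\text{ and }\langle a,x'-sg_j\rangle\text{ lie between }\langle a,x\rangle\text{ and }\langle a,x'\rangle.\tag{5}$$

**Lemma 4.** *Let $f$ be $\mathcal A$-separable and let $P,P'$ be $\mathcal A$-polytopes, contained in $\mathcal B$ unless $f=0$.*

*(i) If $x$ and $x'$ minimize $f+\langle p,\cdot\rangle$ and $f+\langle p',\cdot\rangle$ on $P$, then each circuit $g_j$ in a conformal decomposition of $x'-x$ satisfies*
$$\langle p'-p,g_j\rangle\le-\langle\nabla f(x')-\nabla f(x),g_j\rangle\le0.$$

*(ii) Every minimizer $x$ of $f$ on $P$ is within $\chi\,d_H(P,P')$ of a minimizer of $f$ on $P'$.*

*In particular, under Assumption 3, $G$ is of type $(E_{\mathcal A},\sqrt T)$ and $\rho\le\chi\delta$.*

*Proof.* (i) By (5), the direction $g_j$ is feasible at $x$ and $-g_j$ is feasible at $x'$. The two optimality conditions give the first inequality. For the second, each term $[\phi_a'(\langle a,x'\rangle)-\phi_a'(\langle a,x\rangle)]\langle a,g_j\rangle$ is nonnegative.

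(ii) Put $h=d_H(P,P')$. Describe $P$ and $P'$ by the right-hand sides $b_a=\max_P\langle a,\cdot\rangle$ and $b'_a=\max_{P'}\langle a,\cdot\rangle$, so that $|b_a-b'_a|\le h$. Let $x'$ be the minimizer on $P'$ nearest to $x$, and decompose $x'-x$ conformally.

Suppose that $s=\lambda_j-h/\tau>0$ for some $j$. Whenever $\langle a,g_j\rangle>0$,
$$\langle a,x+sg_j\rangle\le\langle a,x'\rangle-\frac h\tau\langle a,g_j\rangle\le b'_a-h\le b_a.$$
The other forms do not increase along $g_j$, so $x+sg_j\in P$. Symmetrically, $x'-sg_j\in P'$. By (5) and the convexity of the $\phi_a$,
$$f(x+sg_j)+f(x'-sg_j)\le f(x)+f(x').$$
Hence $x'-sg_j$ also minimizes $f$ on $P'$. By (5) for the coordinate vectors, it is strictly closer to $x$ than $x'$ is, a contradiction. So every $\lambda_j\le h/\tau$, and $\|x'-x\|\le Th/\tau$. ∎

Infinite sets $E$ arise, for instance, when each player has her own set of normals. The game is then of type $(E,\sqrt T)$, with $E$ the union of their sets of circuits.

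### 3.2 Concave Utilities: Upper Bounds for the Aggregated Loads

**Theorem 5.** *Let $G$ be of type $(E,\ell)$ and satisfy Assumption 2 with $c_0>0$. With $\Lambda=\min\{2M,\varepsilon/\alpha\}$,*
$$\|\hat X-X^*\|\le\min\left\{\sqrt{\frac{\varepsilon\Lambda}{c_0}},\ \Big(2+\frac C{c_0}\Big)\,\Omega_E\Big(\frac\varepsilon{c_0},\ell\Lambda\Big)\right\}+\sqrt{\frac{2B\delta}{c_0}}.$$

*Proof.* By (3), $\|\hat X-Y\|\le\sqrt{2B\delta/c_0}$. Put $z=Y-X^*$ and $\pi=c(Y)-p^*$. Inequality (2) and the bound $M$ give $\|y-x^*\|_1\le\Lambda$, and then $c_0\|z\|^2\le\varepsilon\Lambda$. This is the first term of the minimum.

Let $S_\pi=\{g\in E:\langle\pi,g\rangle\le\varepsilon\}$. The directions that Definition 3 provides for $y_\theta-x^*_\theta$ satisfy $\langle\pi+e_\theta,g_j\rangle\le0$. They therefore lie in $S_\pi$, which does not depend on $\theta$. So, for almost all $\theta$, the pair $(y_\theta-x_\theta^*,\ \ell\|y_\theta-x^*_\theta\|)$ belongs to the convex set
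$$\Big\{\Big(\sum_g\lambda_gg,\ s\Big):\ \lambda\ge0\text{ finitely supported in }S_\pi,\ \sum_g\lambda_g\le s\Big\}.$$
In finite dimension, a convex set, closed or not, contains the mean of any integrable map with values in it. Hence $z=\sum_{g\in S_\pi}\lambda_gg$ with $\sum_g\lambda_g\le\ell\Lambda$.

Apply Lemma 3(ii) with $r=\varepsilon/c_0$ and $s=\ell\Lambda$. Then
$$c_0\|z\|^2\le\langle\pi,z'\rangle+\langle\pi,z-z'\rangle\le\varepsilon\sum_g\lambda'_g+C\omega\|z\|\le c_0\omega(\|z\|+\omega)+C\omega\|z\|.$$
Either $\|z\|\le\omega$, or this inequality gives $\|z\|\le(2+C/c_0)\omega$. ∎

For $E=\mathbb S^{T-1}$ and $\alpha=0$ we recover the order found in [1]. In the polyhedral setting, both square roots disappear.

**Theorem 6.** *Under Assumption 3, put*
$$R=\frac{CM\mu+d}{\sigma_{\mathcal A}}+C\chi\delta.$$

*(i) If Assumption 2 holds with $c_0>0$, then $\|\hat X-X^*\|\le R/c_0$.*

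*(ii) If the costs are separable and nondecreasing, then $\|c(\hat X)-c(X^*)\|\le R$.*

*Proof.* Keep $z$, $\pi$ and $S_\pi$ as above, with $E=E_{\mathcal A}$. By Lemma 4(i) and integration, $z$ belongs to the cone $K$ generated by $S_\pi$.

(i) Lemma 3(i) gives $c_0\|z\|^2\le\langle\pi,z\rangle\le\varepsilon\|z\|/\sigma_{\mathcal A}$. By (3), $c_0\|\hat X-Y\|\le C\rho\le C\chi\delta$. Add the two bounds.

(ii) Write $\pi_t=k_tz_t$ with $0\le k_t\le C$. Each vector $-z_t\mathbf 1_t$ is a nonnegative multiple of a circuit and has a nonpositive product with $\pi$, so it lies in $K$. Therefore
$$\pi=Cz+\sum_t(C-k_t)(-z_t\mathbf 1_t)\in K.$$
Lemma 3(i), applied to $\pi$ itself, gives $\|\pi\|\le\varepsilon/\sigma_{\mathcal A}$. Moreover, $\|\hat p-c(Y)\|^2\le C\langle\hat p-c(Y),\hat X-Y\rangle$, as one checks arc by arc. So (3) yields $\|\hat p-c(Y)\|\le C\chi\delta$. ∎

The linear rate persists under a polyhedral shared constraint $X\in\mathcal P$. Call a profile a *constrained NE* (or *WE*) if $X\in\mathcal P$ and the profile is an NE (or WE) for the costs $c+\kappa$, for some $\kappa$ in the normal cone of $\mathcal P$ at $X$. This is the common-multiplier form of the variational equilibria studied in [3, 4, 5].

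**Proposition 7.** *Suppose that Assumptions 2 and 3 hold, with $c_0>0$, and that $\mathcal P$ is an $\mathcal A$-polytope. There is $H$, depending only on $\mathcal A$, such that any constrained NE and constrained WE satisfy*
$$\|\hat X-X^*\|\le\frac1{c_0}\Big(\frac{2\varepsilon}{\sigma_{\mathcal A}}+CH\chi\delta\Big).$$

*Proof.* Put $z=\hat X-X^*$ and $\pi=\hat p-p^*$, and let $\kappa=\hat\kappa-\kappa^*$ be the difference of the multipliers. Define
$$K_1=\operatorname{cone}\{g\in E_{\mathcal A}:\langle\kappa,g\rangle\ge0\},\qquad K_2=\operatorname{cone}\{g\in E_{\mathcal A}:\langle\pi+\kappa,g\rangle\le\varepsilon\}.$$
The points $X^*$ and $\hat X$ minimize $\langle-\kappa^*,\cdot\rangle$ and $\langle-\hat\kappa,\cdot\rangle$ on $\mathcal P$, so $z\in K_1$ by Lemma 4(i). By Lemma 1 for the costs $c+\hat\kappa$ and by Lemma 4, almost every $\hat x_\theta-x_\theta^*$ is within $\chi\delta$ of $K_2$. By convexity, so is $z$.

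Hoffman's theorem [19] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its inequalities. There are finitely many possible pairs $(K_1,K_2)$. So, for some $H=H(\mathcal A)$, there is $z'\in K_1\cap K_2$ with $\|z-z'\|\le r:=H\chi\delta$.

Lemma 3(i) gives $\langle\pi,z'\rangle\le\langle\pi+\kappa,z'\rangle\le\varepsilon\|z'\|/\sigma_{\mathcal A}$. Hence
$$c_0\|z\|^2\le\varepsilon(\|z\|+r)/\sigma_{\mathcal A}+Cr\|z\|.$$
This proves the claim if $\|z\|>r$. Otherwise the claim follows from $C\ge c_0$. ∎

### 3.3 Matching Lower Bounds

Consider the games of type $(E,\ell)$ with $M=2$, $C=c_0=1$ and concavity modulus $\alpha\geq0$. Let $\operatorname{Err}(m)$ be the supremum of $\|\hat X-X^*\|$ over these games, their approximations with $\mu\le m$ and $\delta=d=0$, and all equilibria.

**Theorem 8.** *For every $E$, $\ell$, $\alpha$ and every $0<m\le1/(4T)$,*
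$$\frac{\omega(m)}{192}\le\operatorname{Err}(m)\le12\,\ell\,\omega(m),\qquad\text{where }\ \omega(m)=\sup_{\sigma\in\Sigma(E)}\min\Big\{\frac m\sigma,\ \sigma,\ \frac{\sigma m}\alpha\Big\}.$$
*The lower bound uses only separable affine costs. If $E=E_{\mathcal A}$, it uses only games that satisfy Assumption 3.*

*Proof.* The upper bound is Theorem 5 with $\varepsilon\le2m$.

For the lower bound, fix $\sigma=\sigma(S)>0$. Write the point of $\operatorname{conv}S$ nearest to the origin as $z_0=\sum_j\nu_jg_j$, with $\nu_j>0$ and $\sum_j\nu_j=1$. Its optimality gives $\langle z_0,g_j\rangle=\sigma^2$ for every $j$. The $g_j$ thus lie in a hyperplane, and by Carathéodory's theorem we may use at most $T$ of them. Write $g_j=g_j^+-g_j^-$ for the positive and negative parts. Replacing $S$ by $-S$ if necessary, assume that $\sum_j\nu_j\|g_j^-\|^2\ge1/2$.

Put $o_j=2g_j^-$. Give a class of players of measure $\nu_j$ the set and utility
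$$\{o_j+sg_j:0\le s\le1\}\subset\mathcal B,\qquad u(x)=-\tfrac\alpha2\|x-o_j\|^2.$$
Let $X^*=\sum_j\nu_jo_j$ and $c(X)=X-X^*$. (To keep the costs nonnegative, one can move the constant into the utilities.) The profile in which class $j$ plays $o_j$ is a WE. The game is of type $(E,1)$ by (1). A segment parallel to a circuit is an $\mathcal A$-polytope, which gives the last assertion.

Split class $j$ into $\lceil\nu_j/m\rceil$ equal atomic players with the same set and utility. Player $i$ chooses $\mu_i(o_i+s_ig_i)$, where $o_i$ and $g_i$ are the data of her class. The atomic game has the exact potential
$$\Phi(s)=\frac12\Big\|\sum_i\mu_is_ig_i\Big\|^2+\sum_i\mu_i\Big(\frac{\alpha+\mu_i}2s_i^2-f_is_i\Big),\qquad f_i=2\mu_i\|g_i^-\|^2\le2m.$$
It is smooth and strictly convex, so its minimizer $\hat s$ on the unit box is the unique NE.

The classes with $\nu_j<m$ have total measure at most $1/4$, and $\mu_i\ge m/2$ in the other classes. Hence $\sum_i\mu_if_i\ge m/4$. Put $V=\sigma^2+\alpha+m$. Evaluating $\Phi$ at the constant vector $s_i=m/(4V)$ gives
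$$-2m\sum_i\mu_i\hat s_i\le\Phi(\hat s)\le-\frac{m^2}{32V}.$$
It follows that
$$\|\hat X-X^*\|\ge\frac{\langle z_0,\hat X-X^*\rangle}\sigma=\sigma\sum_i\mu_i\hat s_i\ge\frac{\sigma m}{64V}\ge\frac1{192}\min\Big\{\frac m\sigma,\ \sigma,\ \frac{\sigma m}\alpha\Big\}.$$
Take the supremum over $\sigma$. ∎

**Corollary 9.** *Let $\alpha=0$ and fix $\ell$. If $E$ is finite, then $\operatorname{Err}(m)=\Theta(m/\sigma_E)$ as $m\to0$. If $E$ is infinite, then $\limsup_{m\to0}\operatorname{Err}(m)/\sqrt m\ge1/192$.*

*Proof.* If $E$ is finite, $\omega(m)=m/\sigma_E$ for $m\le\sigma_E^2$. If $E$ is infinite, it contains distinct $g,g'$ that are arbitrarily close. Then $\sigma=\sigma(\{g,-g'\})=\|g-g'\|/2$ is positive and arbitrarily small, and $\omega(\sigma^2)=\sigma$. ∎

The next example shows that the condition on the atomic sets in Assumption 3 cannot be dropped.

**Example 1.** Let $T=2$, $c(X)=X$, $\mathcal X_\theta=[0,1]\times\{1\}$ and $u_\theta=v_i=-\frac\alpha2\|\cdot\|^2$. Then $X^*=(0,1)$. For $\delta\le3/4$, put $\bar x=(\sqrt\delta/2,1-\delta)$ and $\mathcal Y_i=\operatorname{conv}(\mathcal X_\theta\cup\{\bar x\})$, so that the Hausdorff error is $\delta$.

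When every player chooses $\mu_i\bar x$, the marginal cost of player $i$ is $(1+\mu_i+\alpha)\bar x$. Since $\langle\bar x,x-\bar x\rangle\ge\delta(3/4-\delta)\ge0$ for $x\in\mathcal X_\theta$, this profile is an NE. Its error is at least $\sqrt\delta/2$, whatever the weights.

### 3.4 Strongly Concave Utilities: Uniform Bounds for the Individual Profiles

**Theorem 10.** *Suppose that $\alpha>0$ and that Assumption 2 holds, possibly with $c_0=0$. For almost all $\theta$,*
$$\|\hat x_\theta-x_\theta^*\|\le\Big(1+\frac C\alpha\Big)\frac{CM\mu+d}\alpha+2\Big(1+\frac C\alpha\Big)^2\rho.$$
*Here $\rho\le\sqrt{2B\delta/\alpha}$ always, and $\rho\le\chi\delta$ under Assumption 3. If all the sets are $\mathcal A$-polytopes and each $\nabla u_\theta$ is $\beta$-Lipschitz, then $\rho\le(1+2\beta/\alpha)\chi\delta$, with no separability required.*

*Proof.* Let $\tilde x_\theta$ be the unique point of $D_\theta(\hat p+e_\theta)$, and put $r=\|\tilde x-x^*\|_2$. Then $\|\hat X-\tilde X\|\le\rho$ and $\|\hat p-p^*\|\le C(\rho+r)$. Integrating (1) and using the monotonicity of $c$,
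$$\alpha r^2\le-\langle\hat p-p^*,\tilde X-X^*\rangle+\varepsilon r\le C\rho(\rho+r)+\varepsilon r.$$
So $r\le\max\{\rho,(2C\rho+\varepsilon)/\alpha\}$. By (1) again,
$$\|\hat x_\theta-x_\theta^*\|\le\rho+\frac{C(\rho+r)+\varepsilon}{\alpha},$$
and the stated inequality follows. The first two bounds on $\rho$ are in Lemmas 2 and 4.

For the third, put $h=\langle\hat p+e_\theta,\cdot\rangle-u_\theta$. The point $\hat x_\theta$ minimizes on $\mathcal Y_i$ the $\mathcal A$-separable function
$$f(x)=\langle\nabla h(\hat x_\theta),x\rangle+\tfrac\beta2\|x-\hat x_\theta\|^2.$$
By Lemma 4(ii), the minimizer $x'$ of $f$ on $\mathcal X_\theta$ is within $\chi\delta$ of $\hat x_\theta$. Hence $q=\nabla f(x')-\nabla h(x')$ has norm at most $2\beta\chi\delta$. Since $x'\in D_\theta(\hat p+e_\theta+q)$, inequality (1) gives $\|x'-\tilde x_\theta\|\le2\beta\chi\delta/\alpha$. ∎

### 3.5 No Utilities: Selection of a Wardrop Equilibrium

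Without utilities, the nonatomic game determines $X^*$ but not its division among the players. The market power of the atomic players settles this division, in a way that depends on their relative sizes.

Let $w:\Theta\to[w_0,1]$ be measurable, with $w_0>0$, and put
$$\zeta=\sum_i\int_{\Theta_i}\Big|\frac{\mu_i}\mu-w_\theta\Big|\,d\theta.$$
For equal weights, $w\equiv1$ gives $\zeta=0$. Let $\gamma>0$ be the least nonzero value of $|\langle p^*,g\rangle|$ over $g\in E_{\mathcal A}$, or $+\infty$ if there is none.

**Theorem 11.** *Suppose that Assumption 3 holds with $u_\theta=v_i=0$. Suppose that the costs are separable, with $0<c_0\le c_t'\le C$ and $c_t'$ Lipschitz with constant $C'$ on $[0,M]$. Let $x^\circ$ be the unique minimizer on $\mathcal W$ of*
$$\Psi(x)=\frac12\int w_\theta\sum_tc_t'(X_t^*)\,x_{\theta,t}^2\,d\theta.$$
*If $R+\varepsilon<\gamma$, with $R$ as in Theorem 6, then*
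$$\|\hat x-x^\circ\|_1\le\eta+\frac{\eta+R/c_0}{\sigma_{\mathcal A}},\qquad\text{where }\ \eta=\chi\delta+\frac M{c_0}\Big(\frac{C'R}{c_0}+\frac{C\zeta}{w_0}\Big).$$
*In particular, $\|\hat x-x^\circ\|_1=O(\mu+\delta+\zeta)$, with no condition on the ratio $\delta/\mu$.*

*Proof.* Let $F_\theta=D_\theta(p^*)$, which is a face of $\mathcal X_\theta$. The set $\mathcal W$ consists of the selections of $F$ with integral $X^*$. It is closed, convex and bounded in $L^2$, so $x^\circ$ is well defined. Put $Q=\operatorname{diag}(c_t'(X^*_t))$ and $\hat Q=\operatorname{diag}(c_t'(\hat X_t))$, and define
$$\xi_\theta(q)=\operatorname*{argmin}_{x\in F_\theta}\ \langle q,x\rangle+\tfrac12w_\theta\langle x,Qx\rangle.$$

*Step 1: replacing the atomic data.* Let $\tilde x_\theta$ minimize $f_\theta(x)=\langle\hat p,x\rangle+\frac12\mu w_\theta\langle x,Qx\rangle$ on $\mathcal X_\theta$. The Nash condition says that $\hat x_\theta$ minimizes $f_\theta+\mu\langle h_\theta,\cdot\rangle$ on $\mathcal Y_i$, where
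$$h_\theta=\Big(\frac{\mu_i}\mu\hat Q-w_\theta Q\Big)\hat x_\theta.$$
By Theorem 6(i),
$$\|h_\theta\|\le M\Big(C\Big|\frac{\mu_i}\mu-w_\theta\Big|+\frac{w_\theta C'R}{c_0}\Big).$$
Replacing $\mathcal Y_i$ by $\mathcal X_\theta$ moves the minimizer by at most $\chi\delta$, by Lemma 4(ii). Removing $h_\theta$ then moves it by at most $\|h_\theta\|/(w_\theta c_0)$, because $f_\theta$ is $\mu w_\theta c_0$-strongly convex. Hence $\|\hat x-\tilde x\|_1\le\eta$.

*Step 2: $\tilde x=\xi(\hat p/\mu)$.* The vector $q_\theta=\nabla f_\theta(\tilde x_\theta)$ satisfies $\|q_\theta-p^*\|\le R+\varepsilon<\gamma$, by Theorem 6(ii). Take $x\in\mathcal X_\theta$ and decompose $x-\tilde x_\theta$ conformally. Each $g_j$ is feasible at $\tilde x_\theta$, so $\langle q_\theta,g_j\rangle\ge0$ and $\langle p^*,g_j\rangle>-\gamma$. By the definition of $\gamma$, this forces $\langle p^*,g_j\rangle\ge0$. Thus $\langle p^*,x-\tilde x_\theta\rangle\ge0$ for all $x\in\mathcal X_\theta$. So $\tilde x_\theta\in F_\theta$, which proves the claim.

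*Step 3: individual moves do not cancel.* We show that, for all $q,q'$,
$$\|\xi(q')-\xi(q)\|_1\le\frac1{\sigma_{\mathcal A}}\Big\|\int\big(\xi_\theta(q')-\xi_\theta(q)\big)\,d\theta\Big\|.\tag{6}$$
Put $z_\theta=\xi_\theta(q')-\xi_\theta(q)$. Since $Q$ is positive and diagonal, every circuit $g_j$ in a conformal decomposition of $z_\theta$ has $\langle Qz_\theta,g_j\rangle>0$. By Lemma 4(i) on $F_\theta$, it lies in
$$S=\{g\in E_{\mathcal A}:\langle q'-q,g\rangle<0\}.$$
If $S$ is empty, all the $z_\theta$ vanish. Otherwise $0\notin\operatorname{conv}S$. The unit vector $\bar z$ in the direction of the point of $\operatorname{conv}S$ nearest to the origin then satisfies $\langle\bar z,g\rangle\ge\sigma(S)\ge\sigma_{\mathcal A}$ on $S$. So $\langle\bar z,z_\theta\rangle\ge\sigma_{\mathcal A}\|z_\theta\|$, and integrating gives (6).

*Step 4: identifying the limit.* Let $x^n$ minimize $\Psi(x)+\frac n2\|X-X^*\|^2$ over the selections of $F$. By its optimality condition, $x^n$ also minimizes $\Psi(x)+\langle q_n,X\rangle$, where $q_n=n(X^n-X^*)$. Hence $x^n=\xi(q_n)$.

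We have $\Psi(x^n)+\frac n2\|X^n-X^*\|^2\le\Psi(x^\circ)$. So $X^n\to X^*$, and every weak cluster point of $(x^n)$ in $L^2$ minimizes $\Psi$ on $\mathcal W$. Thus $x^n$ converges weakly to $x^\circ$. By weak lower semicontinuity, Step 2 and (6),
$$\|\tilde x-x^\circ\|_1\le\liminf_n\|\tilde x-x^n\|_1\le\frac{\|\tilde X-X^*\|}{\sigma_{\mathcal A}}\le\frac{\eta+R/c_0}{\sigma_{\mathcal A}}.$$
Adding the bound of Step 1 completes the proof. ∎

### 3.6 Arbitrary Convex Sets: a Fixed Game

We return to Assumption 1 alone.

**Lemma 12.** *Let $F_\theta\subset\mathcal B$ be nonempty, convex and compact, with measurable graph. Let $x^n:\Theta\to\mathcal B$ be measurable, with $\int\operatorname{dist}(x^n_\theta,F_\theta)\,d\theta\to0$ and $X^n\to Z$. For large $n$, there are selections $\bar x^n$ of $F$ with integral $Z$ such that $\|\bar x^n-x^n\|_1\to0$.*

*Proof.* After projecting, we may assume that the $x^n$ are selections of $F$. We use induction on the dimension of the convex set $K$ of integrals of selections. The point $Z$ lies in its closure.

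Suppose that $Z$ is in the relative interior of $K$, as is the case in dimension $0$. Choose $s_n>0$ with $s_n\to0$ and $\|Z-X^n\|/s_n\to0$. For large $n$, the point $X^n+(Z-X^n)/s_n$ is the integral of a selection $\tilde x^n$. Take $\bar x^n=(1-s_n)x^n+s_n\tilde x^n$.

Otherwise, some form $\langle q,\cdot\rangle$ that is not constant on $K$ satisfies
$$\langle q,Z\rangle=\inf_K\langle q,\cdot\rangle=\int\min_{F_\theta}\langle q,\cdot\rangle\,d\theta.$$
Let $F'_\theta$ be the set of its minimizers on $F_\theta$. The nonnegative gaps $\langle q,x^n_\theta\rangle-\min_{F_\theta}\langle q,\cdot\rangle$ tend to $0$ in $L^1$. So every subsequence has a further subsequence along which they vanish almost everywhere. Along it, $\operatorname{dist}(x_\theta^n,F'_\theta)\to0$ almost everywhere, by compactness. Dominated convergence gives $\int\operatorname{dist}(x_\theta^n,F'_\theta)\,d\theta\to0$. The integrals of the selections of $F'$ form a set of smaller dimension than $K$, so the induction hypothesis applies. ∎

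**Theorem 13.** *Fix $G$ and a sequence of approximations with $\mu,\delta,d\to0$. For any choice of NE, the $L^2$ distance from $\hat x$ to $\mathcal W$ tends to $0$. If moreover Assumption 2 holds with $c_0>0$, then*
$$\|\hat X-X^*\|\le o\big(\sqrt{\mu+d}\big)+\sqrt{2B\delta/c_0}.$$

*Proof.* It suffices to consider subsequences along which $\hat X$ has a limit $Z$. By Lemma 1 and $\varepsilon,\delta\to0$, every cluster point of $\hat x_\theta$ lies in $F_\theta=D_\theta(c(Z))$. By dominated convergence, Lemma 12 applies. The selections of $F$ with integral $Z$ are WE, so the $L^1$ distance from $\hat x$ to $\mathcal W$ tends to $0$. The profiles are uniformly bounded, so the $L^2$ distance does too.

The same argument applies to the tolled equilibria $y$. Minimizing the right side of (2) over $x^*\in\mathcal W$ then gives $c_0\|Y-X^*\|^2=o(\varepsilon)$. We conclude with (3). ∎

This is consistent with Corollary 9, where the worst game changes with $m$.

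## 4 Application to Parallel Links

Suppose that each player, in both games, splits a demand over $T$ links, with her own lower and upper bound on each link. Let the nonatomic utilities be sums of concave functions of the individual coordinates and of the total load. Quadratic penalties for deviating from a preferred profile are an example, even if their weights approach $0$.

Assumption 3 holds with $\mathcal A$ made of the $\pm\mathbf 1_t$ and $\pm T^{-1/2}\sum_t\mathbf 1_t$. The circuits are the $\pm\mathbf 1_t$ and the $(\mathbf 1_s-\mathbf 1_t)/\sqrt2$ with $s\neq t$. Hence $\tau=T^{-1/2}$ and $\chi=T^{3/2}$.

If $\sigma(S)>0$, some vector $q$ has a positive product with every element of $S$. This remains true when we replace the coordinates of $q$ by integers in $[-T,T]$ with the same signs and order. Then $\langle q,g\rangle\ge1/\sqrt2$ on $S$ and $\|q\|\le T^{3/2}$, so $1/\sigma_{\mathcal A}\le\sqrt2\,T^{3/2}$. For strongly monotone costs, Theorem 6 becomes
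$$\|\hat X-X^*\|\le\frac{T^{3/2}}{c_0}\Big(\sqrt2\,(CM\mu+d)+C\delta\Big).$$

The factor $T^{3/2}$ in front of $\mu$ has the optimal order. Indeed, the vectors $(\mathbf 1_{t+1}-\mathbf 1_t)/\sqrt2$, $1\le t<T$, are linearly independent. Their convex combination with weights proportional to $t(T-t)$ has norm $\sqrt{6/(T^3-T)}$. The construction of Theorem 8 then gives a game of the present form whose error is at least a constant times $T^{3/2}\mu$ for small $\mu$.

Suppose finally that the sets and utility gradients are piecewise Lipschitz in $\theta$, with finitely many pieces. The uniform splitting of [1] into $I$ players has $\mu,\delta,d=O(1/I)$. It also has $\zeta=O(1/I)$ for $w\equiv1$, since only boundedly many cells are cut by a discontinuity. The error on the loads is therefore $O(1/I)$, where the earlier bounds give $O(1/\sqrt I)$. Under the assumptions of Theorem 11, so is the $L^1$ error on the profiles.

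## Conclusion

For strongly monotone costs, the worst-case effect of market power on the loads is governed by how nearly the players' exchange directions can cancel. Finitely many directions give a linear rate. Without strong concavity, infinitely many bring back the square root along a sequence of scales. In the polyhedral setting, the errors on the sets and utilities also enter linearly. Two questions remain open: whether a linear selection theorem holds for a broad class of utilities that are not strongly concave, and which rates hold when the cost map depends on the player.
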